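# Privacy-Protecting Dispatch of Meal Delivery Platforms: Tight Heavy-Traffic Bounds on Rider and Order Waiting

Claude

*Autonomous unpublished manuscript*

**Abstract—** A platform can spare riders from waiting at a restaurant if it knows how busy the kitchen is, but that knowledge exposes the restaurant's offline orders. We determine, up to constant factors, the cost of keeping those orders differentially private over an infinite horizon. The kitchen is a first-come-first-served M/M/1 queue with load $\rho$ close to one, shared by comparable streams of online and offline orders. The restaurant knows preparation times on arrival, and riders come when asked. Let $L=\ln\frac1{1-\rho}$, let $\lambda=\ln(\varepsilon/\delta)\ge4$, and let $(1-\rho)^{1-\alpha}\le\varepsilon\le1$ for a fixed $\alpha>0$. For $j\ge1$, consider the least $T$ for which $(\varepsilon,\delta)$-private dispatch times can keep the mean wait of finished meals below $T$ and that of riders below $e^{-j}T$. We prove that it has order

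$$\frac1\varepsilon\Big(L\sqrt{\min(\lambda,L)\min(j,L)}+\min(\lambda,j)\Big).$$

The lower bound covers all randomized policies, even those that know the future, and a causal algorithm attains it. For fixed $\varepsilon$ and $\delta>0$, riders need never wait, and pickup times are then private as well, at a cost to customers of order $L^{3/2}$. For $\delta=0$ no finite cost suffices.

## I. INTRODUCTION

### A. Background

Time that a rider spends at a restaurant counter often has to be recovered on the road. Weng and Yu [1] therefore proposed to minimize rider waiting subject to a limit on order waiting. They argued that restaurants can help by sharing private data, notably about offline orders. Their analysis concerns threshold signals and a simple class of dispatch rules. They left for later a framework that treats general randomized policies and explains how the trade-off between riders and customers changes with the amount of information shared.

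This paper gives such a framework, with differential privacy as the limit on what is shared, and solves it up to constant factors in heavy traffic.

The difficulty comes from the queue. One offline order delays every later order until the kitchen next empties, which in a busy kitchen takes a time of order $(1-\rho)^{-2}$. Each accurately timed rider in that period is further evidence of the same order. Independent noise on the dispatch times is therefore averaged away, while ignoring offline orders leaves errors nearly as large as the kitchen delay itself.

### B. Related work

Queueing models of restaurants that serve both delivery and walk-in customers appear in [2], [3]. Dispatch with random ready times is studied in [4]. These papers do not consider privacy.

That a shared first-come-first-served (FCFS) server reveals one user's traffic to another is known from work on timing side channels [5], [6]. That work measures leakage by estimation error or entropy and reduces it by changing the scheduler. Buffers have also been used to hide energy demand [7] and network traffic [8]. Here the kitchen is left unchanged, and only the riders' arrival times are controlled.

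Technically, the closest subject is differentially private counting [9]–[12]. Our noise is built on the binary tree mechanism of Dwork et al. [11] and Chan et al. [12], applied to a difference sequence as in [13]. For a stream of length $n$ under approximate privacy, the optimal root-mean-square error has order $\log n$ [14]. Bairaktari and Larsen [15] showed that the largest error is at least of order $\log^{3/2}n$. Theirs is the closest lower bound to ours, and we share its general plan of collecting evidence along a path in a tree. We also borrow group-privacy arguments and norm-based reweighting from [16], and the use of bounded scores from [17].

These counting bounds concern worst-case inputs, a finite horizon and two-sided error. Dispatch requires the whole trade-off between the positive and negative parts of the error, for Poisson inputs and an infinite horizon. The logarithmic orders at the corners of our trade-off are those of the tree mechanism, and we do not claim them as new for counting. Our proofs use none of the lower bounds above.

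### C. Privacy of restaurants in food-delivery platforms

We consider two guarantees. The first protects the *dispatch times*, and so concerns what the restaurant's feed and the platform's instructions reveal. It does not cover what a rider learns by watching a meal being finished. The second protects the *pickup times* as well. We find the cost of both.

### D. Contributions

The results hold for the model of Section II under Assumption 1.

- **A private dispatch algorithm.** Algorithm 1 attains the order stated in the abstract. Its privacy guarantee holds for every input and for all time (Theorem 1).
- **A matching bound for all policies.** In heavy traffic, no private policy does better by more than a constant factor, uniformly in $\varepsilon$, $\delta$ and $j$ (Theorem 2).
- **The trade-off between riders and customers.** For $\lambda\le L$, optimal rider waiting falls like a Gaussian function of customer patience and then vanishes (Corollary 1). If pickup times must be private, making riders wait does not improve the order of the cost to customers (Corollary 2).

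## II. MODEL SETTING

### A. Model of a Shared Kitchen

Online and offline orders arrive in independent Poisson processes of rates $\rho_1$ and $\rho_2$, with $\rho=\rho_1+\rho_2<1$. Preparation times are independent and exponential with mean $1$. The kitchen starts empty and prepares one order at a time, in order of arrival. An *input* $x$ lists the type, arrival time and preparation time of every order.

Let $W(t)$ be the unfinished work at time $t$, including an order that arrives at $t$. The $q$-th online order arrives at $a_q$ and is ready at $f_q=a_q+W(a_q)$. We use the standard fact [18] that $W(t)$ increases stochastically, and converges in total variation, to the law

$$\mathbb P(W>y)=\rho e^{-(1-\rho)y},\qquad y\ge0. \tag{1}$$

The mean time in the kitchen is $1/(1-\rho)$.

The rider for order $q$ arrives at a chosen time $\tau_q$, and the pickup occurs at $\max(f_q,\tau_q)$. Write $y^+=\max(y,0)$, $y^-=(-y)^+$ and $y\wedge z=\min(y,z)$. The mean rider waiting time is

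$$T_r=\limsup_{t\to\infty}\frac1{\rho_1t}\,\mathbb E\sum_{a_q\le t}(f_q-\tau_q)^+ .$$

The mean waiting time $T_o$ of finished orders is defined in the same way with $(\tau_q-f_q)^+$.

Unlike [1], we model offline orders explicitly and put no cap on the rate of rider arrivals. Our lower bound remains valid with such a cap. It also covers pooled riders, where the $q$-th rider to arrive takes the $q$-th meal.

### B. Private Disclosure and Dispatch

A *policy* is a randomized map $\mathcal M$ from inputs to sequences $\tau=(\tau_q)$. It is *causal* if its decisions up to time $t$ depend only on the orders that have arrived by $t$, including their preparation times.

Two inputs are *neighbors* if one is obtained from the other by adding an offline order with preparation time at most $1$. A policy is $(\varepsilon,\delta)$-*private* [9], [10] if

$$\mathbb P(\mathcal M(x')\in E)\le e^{\varepsilon}\,\mathbb P(\mathcal M(x)\in E)+\delta$$

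for all neighbors $x,x'$ and all events $E$. The same definition applies to any other output. If the platform computes $\tau$ from a private signal and the online arrival times, the resulting policy is private.

**Assumption 1.** A constant $\alpha\in(0,1/2)$ is fixed. We have $\rho_1,\rho_2\ge\alpha$, $L:=\ln\frac1{1-\rho}\ge1$, $(1-\rho)^{1-\alpha}\le\varepsilon\le1$, and $\lambda:=\ln(\varepsilon/\delta)\in[4,\infty]$.

Iterating the definition shows that inputs which differ by $k$ such orders satisfy

$$\mathbb P(\mathcal M(x')\in E)\le e^{k\varepsilon}\big(\mathbb P(\mathcal M(x)\in E)+e^{-\lambda}\big). \tag{2}$$

## III. PRIVACY-PROTECTING DISPATCH PROBLEM AND ANALYSIS

### A. Problem Formulation

Let $T^*$ be the customers' patience. The private version of the problem in [1] is

$$\text{minimize } T_r\quad\text{subject to } T_o\le T^*\text{ and }(\varepsilon,\delta)\text{-privacy}. \tag{3}$$

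It is convenient to describe the trade-off by a *protection level* $j\in[1,\infty]$. Let $T(j)$ be the infimum of the finite $T$ for which some private policy has

$$T_o\le T,\qquad T_r\le e^{-j}T. \tag{4}$$

Thus $j=1$ allows riders and meals to wait comparably long, and $j=\infty$ requires $T_r=0$. We will compare $T(j)$ with

$$\Psi=\frac1\varepsilon\Big(L\sqrt{(\lambda\wedge L)(j\wedge L)}+m\Big),\qquad m=\lambda\wedge j .$$

### B. Model Analysis

The three lemmas below are proved in the appendix.

*1) The effect of extra orders:* Two kitchens that receive the same orders have the following *coupling property*. The gap between their workloads never grows or changes sign. It shrinks only while the less loaded kitchen is idle, and then at rate at most one.

To *plant* $k$ orders in an interval $I$ means to add $k$ independent offline orders. Each has a uniform arrival time in $I$ and an exponential preparation time conditioned to lie in $[1/2,1]$.

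**Lemma 1.** Let $x$ be a random input, and obtain $x'$ by planting $k$ orders in an interval $I$ of length $\ell$. Let $w\in[k/2,k]$ be their total work.

(a) The law of $x'$ has a density $g$ with respect to the law of $x$, and $\mathbb E\,g(x)^2\le\exp(5k^2/(\alpha\ell))$.

(b) Online orders arriving before $I$ keep their ready times. One arriving at a time $a$ after $I$ is delayed by an amount between $w-J$ and $w$, where $J$ is the idle time under $x$ between the start of $I$ and $a$.

*2) Noise that hides an order:* By the coupling property, one order changes the workload by a function that rises once and then falls. We need noise that hides all such changes and is rarely negative. Call two random vectors $(\varepsilon,\delta)$-*close* if their laws satisfy the privacy inequality in both directions.

**Lemma 2.** Let $m<\infty$, let $H\ge\max(4,\ln(1/\varepsilon))$ be an integer, and put

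$$n=2^{H-1},\qquad B_H=\frac{256}{\varepsilon}\Big(H\sqrt{(\lambda\wedge H)(j\wedge H)}+m\Big).$$

There is a random vector $N\in\mathbb R^n$ with the following properties.

(a) $N$ and $N+d$ are $(\varepsilon,\delta)$-close whenever $\sum_{t=1}^n|d_t-d_{t-1}|\le2$, where $d_0=0$.

(b) For every $t$, $\mathbb E\exp(N_t^+/B_H)\le e$ and $\mathbb E N_t^-\le e^{-j}B_H$. If $j=\infty$, then $N\ge0$.

*3) Accurate dispatch locates a change:* The next lemma is the main step of the lower bound. It says that a step added to an accurate error vector can usually be placed on a short list of positions. Write $\langle z\rangle$ for the average of the coordinates of $z$.

**Lemma 3.** Let $n=5^h$ for an integer $h$, let $k>0$, and let $1\le j,\lambda\le10^{-6}h$. Put $T_0=10^{-9}kh\sqrt{j/\lambda}$. There is a measurable map $S$ from $\mathbb R^n$ to subsets of $\{1,\dots,n\}$ with the following properties.

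(a) $|S(z)|\le e^{-\lambda}n$ for every $z$.

(b) Suppose that $\langle z^+\rangle\le T_0$ and $\langle z^-\rangle\le e^{-j}T_0$. Then at least half of the indices $i$ are *detectable for $z$*. This means that $i\in S(z')$ whenever $z'$ equals $z$ before $i$ and equals $z+w$ after $i$, for some $w\in[k/2,k]$. The coordinate $z'_i$ is arbitrary.

## IV. PRIVACY-PROTECTING ALGORITHM

Adding fresh noise to $W$ in each block of time is not enough. On some inputs the kitchen never empties, so one order would affect infinitely many blocks. The restaurant instead keeps a shadow workload and regularly resets it to a value that it has already published.

**Algorithm 1 (Dispatch from a Shadow Workload).** The inputs are $\rho,\varepsilon,\delta$ and $j$.

- Put $\gamma_H=\min\{(1-\rho)/2,\,1/B_H\}$. Let $H$ be the least positive integer with $2^{H-1}\ge3\gamma_H^{-3}$, and divide time into blocks of length $n=2^{H-1}$.
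- For each block, draw an independent copy of the vector in Lemma 2. This gives a noise value $N(t)$ for every integer $t\ge1$.
- Maintain the workload $V$ of a shadow kitchen that starts empty and receives the real orders. At each integer $t\ge1$, publish $\theta(t)=(V(t)+N(t))^+$. If $t$ ends a block, then reset $V$ to $\theta(t)$.
- For each online order that arrived in $(t-1,t]$, have a rider arrive at time $t+\theta(t)$.

**Theorem 1.** Suppose that Assumption 1 holds and $m<\infty$. Algorithm 1 is causal, and its entire signal $(\theta(t))_{t\ge1}$ is $(\varepsilon,\delta)$-private. For an absolute constant $C$,

$$T_o\le C\Psi,\qquad T_r\le e^{-j}C\Psi .$$

If $j=\infty$, no rider waits on any input.

The reset confines the privacy loss of an order to its own block, because later blocks depend on that order only through a published number. The price is that each reset moves $V$ away from $W$. Blocks are long enough for the two workloads to meet again with high probability, so these errors do not accumulate. The formal proof is in the appendix.

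**Remark 1.** For $j=\infty$, preparation times need not be known in advance. In that case $\theta(t)\ge W(t)$, so every order that enters $\theta(t)$ is finished by time $t+\theta(t)$. The restaurant can simply call the riders at that time.

## V. OBLIGATIONS OF THE STAKEHOLDERS

The next theorem shows that no design of signals or dispatch rules improves on Algorithm 1 by more than a constant factor.

**Theorem 2 (Conflict among privacy, riders and customers).** There are $c>0$ and $\rho_0<1$, depending only on $\alpha$, with the following property. Suppose that Assumption 1 holds, $\rho\ge\rho_0$ and $j\in[1,\infty]$. Then every $(\varepsilon,\delta)$-private policy satisfying (4), causal or not, has $T\ge c\Psi$. Consequently

$$c\Psi\le T(j)\le C\Psi .$$

In particular, $T(\infty)=\infty$ when $\delta=0$.

For the main term, we divide a long busy interval into cells and plant about $(\lambda\wedge L)/\varepsilon$ orders in a random cell. The law of the input barely changes, so the policy remains accurate and its dispatch times follow the added work. An observer who knows the original input then sees a step in the errors. By Lemma 3, that observer can locate the cell more reliably than (2) permits. The formal proof is in the appendix.

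We first draw the consequence for **customers**. Let $R(T^*)$ be the optimal value of (3).

**Corollary 1.** Under the conditions of Theorem 2, suppose that $\lambda\le L$, and put $\sigma=L\sqrt\lambda/\varepsilon$. There are constants $c',C'>0$, depending only on $\alpha$, such that:

- if $T^*\le c'\sigma$, then $R(T^*)\ge c'\sigma$;
- if $C'\sigma\le T^*\le c'\sigma\sqrt L$, then $T^*e^{-C'(T^*/\sigma)^2}\le R(T^*)\le T^*e^{-c'(T^*/\sigma)^2}$;
- if $T^*\ge C'\sigma\sqrt L$, then $R(T^*)=0$.

*Proof.* Here $\sigma\sqrt{j\wedge L}\le\Psi\le2\sigma\sqrt{j\wedge L}$. The first claim follows from Theorem 2 with $j=1$, and the third from Theorem 1 with $j=\infty$. For the second, apply Theorem 2 with $j=(2T^*/(c\sigma))^2$ and Theorem 1 with $j=(T^*/(2C\sigma))^2$. ∎

Next, suppose that the **platform** also records when each meal is handed over.

**Corollary 2.** Under the conditions of Theorem 2, require dispatch and pickup times to be jointly $(\varepsilon,\delta)$-private, and put no limit on $T_r$. If $\delta>0$, the least possible $T_o$ has order $\varepsilon^{-1}\big(L^{3/2}\sqrt{\lambda\wedge L}+\lambda\big)$, and this order is attained with no rider waiting. If $\delta=0$, then $T_o=\infty$.

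*Proof.* The pickup times themselves form a private policy with the same $T_o$ and with $T_r=0$. Hence $T_o\ge T(\infty)$. Conversely, Algorithm 1 with $j=\infty$ has pickup times equal to its dispatch times on every input. ∎

Finally, the **restaurant** has to share something. A policy that ignores offline orders is private for every $\varepsilon$. By Theorem 2 with $\varepsilon=(1-\rho)^{1-\alpha}$, its total waiting $T_o+T_r$ is at least of order $(1-\rho)^{-(1-\alpha)}$. A private signal with fixed $\varepsilon$ reduces this to a power of $\ln\frac1{1-\rho}$.

## VI. EXAMPLE CASES

The table gives the order of $T(j)$ for $\varepsilon=1$ as $\rho\to1$. For comparison, the kitchen delay is $e^L$.

| | Comparable waits ($j=1$) | $T_r\le(1-\rho)T$ ($j=L$) | No rider waiting ($j=\infty$) |
|---|---|---|---|
| $\delta=0.01$ | $L$ | $L^{3/2}$ | $L^{3/2}$ |
| $\delta=1-\rho$ | $L^{3/2}$ | $L^2$ | $L^2$ |
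| $\delta=0$ | $L^{3/2}$ | $L^2$ | $\infty$ |

The table is symmetric because $\Psi$ is symmetric in $\lambda$ and $j$. Customers pay in the same way for a smaller $\delta/\varepsilon$ as for a smaller ratio of rider waiting to order waiting. Our constants are not optimized, so the entries describe growth rates and are not numerical predictions.

## VII. CONCLUSIONS

For a heavily loaded FCFS kitchen, we found the trade-off among rider waiting, order waiting and the privacy of offline orders up to constant factors. With fixed $\varepsilon$ and $\delta>0$, rider waiting can be removed entirely at a cost that is a vanishing fraction of the kitchen delay. That cost nevertheless grows without bound with the load. Sharp constants, a matching algorithm under limited rider supply, and kitchens that may reorder their work are not treated here.

## REFERENCES

[1] W. Weng and Y. Yu, "Labor-right protecting dispatch of meal delivery platforms," arXiv:2109.14156, 2021.

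[2] M. Chen, M. Hu, and J. Wang, "Food delivery service and restaurant: Friend or foe?" *Management Science*, 2022.

[3] P. Feldman, A. E. Frazelle, and R. Swinney, "Managing relationships between restaurants and food delivery platforms: Conflict, contracts, and coordination," *Management Science*, 2023.

[4] M. W. Ulmer, B. W. Thomas, A. M. Campbell, and N. Woyak, "The restaurant meal delivery problem: Dynamic pickup and delivery with deadlines and random ready times," *Transportation Science*, 2021.

[5] S. Kadloor and N. Kiyavash, "Delay-privacy tradeoff in the design of scheduling policies," *IEEE Trans. Information Theory*, 2015.

[6] X. Gong and N. Kiyavash, "Quantifying the information leakage in timing side channels in deterministic work-conserving schedulers," *IEEE/ACM Trans. Networking*, 2016.

[7] S. Li, A. Khisti, and A. Mahajan, "Information-theoretic privacy for smart metering systems with a rechargeable battery," *IEEE Trans. Information Theory*, 2018.

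[8] S. Xiong, A. D. Sarwate, and N. B. Mandayam, "Network traffic shaping for enhancing privacy in IoT systems," *IEEE/ACM Trans. Networking*, 2022.

[9] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006.

[10] C. Dwork and A. Roth, *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

[11] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," in *Proc. STOC*, 2010.

[12] T.-H. H. Chan, E. Shi, and D. Song, "Private and continual release of statistics," *ACM Trans. Information and System Security*, 2011.

[13] H. Fichtenberger, M. Henzinger, and L. Ost, "Differentially private algorithms for graphs under continual observation," in *Proc. ESA*, 2021.

[14] M. Henzinger, J. Upadhyay, and S. Upadhyay, "Almost tight error bounds on differentially private continual counting," in *Proc. SODA*, 2023.

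[15] K. Bairaktari and K. G. Larsen, "The binary tree mechanism is optimal for approximate differentially private continual counting," preprint, 2026.

[16] M. Hardt and K. Talwar, "On the geometry of differential privacy," in *Proc. STOC*, 2010.

[17] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," in *Proc. FOCS*, 2015.

[18] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.

## APPENDIX

### A. Proof of Lemma 1

Let $K$ count the offline orders in $I$ with preparation time in $[1/2,1]$. Under the law of $x$, it is Poisson with mean $\nu=\rho_2\ell(e^{-1/2}-e^{-1})\ge\alpha\ell/5$. Given $K$, these orders are independent and distributed like the planted ones, and all other orders are independent of them. Planting only shifts the count by $k$, so

$$g=K(K-1)\cdots(K-k+1)/\nu^k .$$

The factorial moments of the Poisson law give

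$$\mathbb E g^2=\sum_{i=0}^k\binom ki^2\,i!\,\nu^{-i}\le e^{k^2/\nu},$$

which proves (a). The gap between the two workloads rises by $w$ in total during $I$. By the coupling property, it loses at most $J$ by time $a$. This proves (b). ∎

### B. Proof of Lemma 2

Put $s=H\sqrt{\lambda\wedge H}/\varepsilon$ and $B=B_H=256\,(s\sqrt{j\wedge H}+m/\varepsilon)$.

*1) Tree noise:* The dyadic subintervals of $(0,n]$ of length at least one form $H$ levels. Give each such interval $I$ an independent centered variable $\xi_I$, chosen as follows.

- If $\lambda<H$, it is Gaussian with standard deviation $16s/\sqrt H$.
- If $\lambda\ge H$, it is Laplace with scale $4s/\sqrt H=4H/\varepsilon$.

Let $Y_t$ be the sum of $\xi_I$ over the at most $H$ intervals in the binary decomposition of $(0,t]$.

Adding $d_b-d_a$ to each $\xi_{(a,b]}$ turns $Y$ into $Y+d$. On each level this shift has $\ell_1$ norm at most $2$. In total its $\ell_1$ norm is at most $2H$ and its $\ell_2$ norm is at most $2\sqrt H$.

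In the Laplace case, the shift changes the density of $\xi$ by a factor of at most $e^{\varepsilon/2}$. In the Gaussian case, the log-likelihood ratio $\Lambda$ is normal with mean $\mu^2/2$ and variance $\mu^2$, where $\mu\le\varepsilon/(8\sqrt\lambda)$. The additive term needed in the privacy inequality is then at most

$$\mathbb E(1-e^{\varepsilon-\Lambda})^+\le\mathbb E(\Lambda-\varepsilon)^+\le\mu\,e^{-(\varepsilon/\mu-\mu/2)^2/2}\le\delta/4 .$$

In both cases $\mathbb Ee^{\beta Y_t/s}\le e^{128\beta^2}$ for $|\beta|\le\sqrt H/8$. For the Laplace case this uses $(1-y^2)^{-1}\le e^{2y^2}$ for $|y|\le1/2$. Hence, with $\kappa=8s/\sqrt{j\wedge H}$,

$$\mathbb Ee^{\pm Y_t/\kappa}\le e^{2(j\wedge H)}. \tag{5}$$

Adding a constant to the noise preserves (a). Changing the noise on an event of probability $p$ increases the additive term by at most $(1+e^\varepsilon)p\le4p$.

*2) The case $j\le H$:* Take $N=Y+3j\kappa$. By (5),

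$$\mathbb EN_t^-\le\kappa\,\mathbb Ee^{-N_t/\kappa}\le\kappa e^{-j},\qquad \mathbb Ee^{N_t^+/\kappa}\le1+e^{5j}\le e^{6j}.$$

Since $B\ge6j\kappa$, Jensen's inequality gives (b).

In the remaining cases $j>H$. Put $R=8H\kappa=64s\sqrt H$. By (5) and a union bound, $\mathbb P(\|Y\|_\infty>R)\le2^He^{-6H}\le e^{-5H}$.

*3) The case $j>H$ and $\lambda<H$:* Take $N=(Y+R)^+$. Here $\delta\ge e^{-2H}$, so $\delta/4+4e^{-5H}\le\delta$, and (a) holds. Also $N\ge0$, $\mathbb Ee^{N_t/\kappa}\le e^{11H}$ and $B\ge11H\kappa$, so (b) holds.

*4) The case $j>H$ and $\lambda\ge H$:* Multiply the Laplace density of $\xi$ by $\exp\big(-\frac\varepsilon4(\|Y\|_\infty-R)^+\big)$ and normalize. The normalizing constant is at least $1/2$. Let $Y'$ be the resulting vector of sums.

Since $\|d\|_\infty\le2$, the shift changes the new factor by at most $e^{\varepsilon/2}$. Thus $Y'$ and $Y'+d$ are $(\varepsilon,0)$-close. Moreover, $U=(\|Y'\|_\infty-R)^+$ satisfies $\mathbb P(U>y)\le2e^{-\varepsilon y/4}$, and so $\mathbb Ee^{\varepsilon U/8}\le3$. Put $R'=R+12m/\varepsilon$.

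- If $j\le\lambda$, take $N=Y'+R'$. Then (a) holds and $\mathbb EN_t^-\le(8/\varepsilon)e^{-3j}\le e^{-j}B$.
- If $j>\lambda$, take $N=(Y'+R')^+\ge0$. The additive term is at most $8e^{-3\lambda}\le e^{-2\lambda}\le\delta$, so (a) holds.

In either case $N_t^+\le R+R'+U$. Since $B\ge2(R+R')$ and $B\ge32/\varepsilon$, we get $\mathbb Ee^{N_t^+/B}\le e^{1/2}3^{1/4}\le e$. ∎

### C. Proof of Lemma 3

Set

$$b=155\sqrt{j/h},\quad \omega=400\,b\sqrt{\lambda/h},\quad \beta=\omega/k,\quad A=\frac j{2\beta},\quad \zeta=4b\sqrt{h\lambda}.$$

The hypotheses give $2\omega\le b$, $\omega\le0.1$ and $A=kh\sqrt{j/\lambda}/124000\ge5500\,T_0$.

*1) The list:* Regard the indices, from left to right, as the leaves of a $5$-ary tree of height $h$. Write $v1,\dots,v5$ for the children of a node $v$, and $\langle\cdot\rangle_v$ for the average over the leaves below $v$. Define

$$M_v=\big\langle e^{-\beta\max(z,-A)}\big\rangle_v,\qquad y_v=-\ln M_v,\qquad \Delta_v=2y_{v3}-y_{v1}-y_{v5}.$$

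Let $\phi$ be truncation to $[-2b,2b]$. For an internal node $v$ on the path to leaf $i$, let $\chi_v(i)$ be $1$ if the path continues to $v2$, $-1$ if it continues to $v4$, and $0$ otherwise. Put

$$Z(z,i)=\sum_{v\text{ on the path}}\chi_v(i)\,\phi(\Delta_v),\qquad S(z)=\{i:Z(z,i)\ge\zeta\}.$$

Fix $z$ and let $i$ be uniform. Read from the root, the $h$ terms are martingale differences bounded by $2b$. Azuma's inequality gives

$$\mathbb P(Z\ge\zeta)\le e^{-2\lambda},\qquad \mathbb P(Z\le-\zeta)\le e^{-2\lambda}. \tag{6}$$

This proves (a). From now on, let $z$ satisfy the hypothesis of (b).

*2) Most nodes are good:* Call a leaf *clipped* if its coordinate is below $-A$, and let $p_v$ be the fraction of clipped leaves below $v$. At the root this fraction is at most $e^{-j}T_0/A$. Put

$$G_v=\ln M_v-\tfrac15\sum_{c=1}^5\ln M_{vc}\ \ge0 .$$

Call an internal node *good* if

$$G_v\le100j/h,\qquad \langle z^+\rangle_v\le A/5,\qquad p_v\le e^{-j}/50,$$

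and *bad* otherwise. Along the path to a uniform leaf, the expected sum of the $G_v$ telescopes to

$$\ln M_{\rm root}+\beta\langle\max(z,-A)\rangle\le\beta A+\beta T_0\le j .$$

So the first condition fails at no more than $h/100$ nodes of the path on average. At each level, Markov's inequality shows that one of the other two conditions fails with probability at most $55T_0/A\le1/100$. The number $K_{\rm bad}$ of bad nodes on the path therefore has mean at most $h/50$.

*3) Two properties of a good node:* Let $v$ be good and put $r_c=M_{vc}/M_v$. These ratios average to one, so $G_v=\frac15\sum_c(r_c-1-\ln r_c)$. Since $e^y-1-y\ge\min(y^2,1)/3$ for all real $y$, we get $|\ln r_c|\le\sqrt{1500j/h}$. Hence

$$|\Delta_v|\le b. \tag{7}$$

Next, each child has $\langle z^+\rangle_{vc}\le A$, so Jensen's inequality gives $M_{vc}\ge e^{-\beta A}=e^{-j/2}$. Its clipped leaves contribute at most $5p_ve^{\beta A}\le e^{-j/2}/10$ to $M_{vc}$. They thus account for at most one tenth of $M_{vc}$.

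*4) The effect of a step:* Let $z'$ be as in (b), and put $u=\beta w\in[\omega/2,\omega]$. For a subtree entirely to the left of $i$, the value $y$ is unchanged. For a subtree entirely to the right, it increases by an amount in $[0,u]$.

In a subtree to the right, the term of each unclipped leaf is multiplied by exactly $e^{-u}$. If the subtree is rooted at a child of a good node, then by part 3 its value $y$ increases by at least

$$-\ln\big(1-0.9(1-e^{-u})\big)\ge0.8u .$$

Now consider a node $v$ on the path, and write $u_3,u_5$ for the increases of $y_{v3},y_{v5}$. If the path continues to $v2$, then $\chi_v\Delta_v$ increases by $2u_3-u_5$. If it continues to $v4$, then $\chi_v\Delta_v$ increases by $u_5$. Neither case involves $z'_i$.

At a good node this increase is at least $0.6u$, and by (7) and $2u\le b$ the truncation is inactive both before and after the step. At a bad node the term of $Z$ falls by at most $u$. If $K$ counts the nodes of the path with $\chi_v\ne0$, then

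$$Z(z',i)-Z(z,i)\ge u\,(0.6K-1.6K_{\rm bad}).$$

For uniform $i$, the variable $K$ is binomial with parameters $h$ and $2/5$. By Chebyshev's inequality, Markov's inequality and (6),

$$\mathbb P(K<h/3)\le54/h,\qquad \mathbb P(K_{\rm bad}>h/10)\le0.2,\qquad \mathbb P(Z(z,i)\le-\zeta)\le e^{-2}.$$

These events do not depend on $z'$, and their probabilities sum to less than $1/2$. Outside them,

$$Z(z',i)\ge-\zeta+0.04\,uh\ge-\zeta+0.02\,\omega h=\zeta ,$$

so $i$ is detectable. ∎

### D. Proof of Theorem 1

*1) Parameters:* Write $B=B_H$ and $\gamma=\gamma_H$. The choice of $H$ gives $2^{H-1}\ge24e^{3L}$. Thus $H\ge\max(4,L)$, and Lemma 2 applies.

For every positive integer $H'$ we have $1/\gamma_{H'}\le512\,e^LH'^2m$. It follows that $H\le81(L+\ln m)$. If $m\le e^L$, then $H\le162L$. Otherwise $H^2\le(162\ln m)^2=O(m)$. In both cases $B$ is at most an absolute constant times $\Psi$.

*2) Privacy:* Consider neighboring inputs and the block that contains the extra order. The signal before this block has the same law under both inputs. Condition on it. The two shadow kitchens then start the block with the same workload.

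By the coupling property, their difference rises once, by at most $1$, and afterwards can only fall toward zero. Lemma 2(a) shows that the signals in this block are $(\varepsilon,\delta)$-close. All later signals are generated from the last published value, fresh noise, and orders common to both inputs. The entire signal is therefore private.

*3) The shadow workload stays close:* Let $X(s,t)$ be the work arriving in $(s,t]$, minus $t-s$. Since $\gamma\le(1-\rho)/2$ and $\gamma\le1/B$, the compound Poisson formula, (1) and Lemma 2 give

$$\mathbb Ee^{\gamma X(s,t)}=e^{(t-s)\left(\frac{\rho\gamma}{1-\gamma}-\gamma\right)}\le e^{-(t-s)\gamma^2},\qquad \mathbb Ee^{\gamma W(s)}\le2,\qquad \mathbb Ee^{\gamma N(t)^+}\le e. \tag{8}$$

Jensen's inequality also gives $\mathbb EN(t)^+\le B$.

Fix an integer $t$, and let $V(t+)$ be the shadow workload after any reset at $t$. Let $r_1>r_2>\cdots$ be the reset times up to $t$. Then

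$$(t-r_i)\gamma^2\ge(i-1)n\gamma^2\ge3(i-1)/\gamma .$$

The deficit $(W-V)^+$ grows only at resets, by at most $N(r_i)^-$, and it vanishes whenever $W$ does. If $W>0$ throughout $[r_i,t]$, then $W(r_i)+X(r_i,t)>0$. By (8), this has probability at most $2e^{-6(i-1)}$. The noise is independent of $W$, so

$$\mathbb E\big(W(t)-V(t+)\big)^+\le e^{-j}B\Big(1+\sum_{i\ge2}2e^{-6(i-1)}\Big)\le2e^{-j}B. \tag{9}$$

For the surplus, note that $V$ is at most the workload of a kitchen that receives extra work $N(r_i)^+$ at each reset. The workload of that kitchen at $t$ is the largest net input over intervals ending at $t$. Grouping these intervals by the number of resets they contain gives

$$\big(V(t+)-W(t)\big)^+\le N(r_1)^++\sum_{i\ge2}\Big(W(r_i)+X(r_i,t)+\sum_{l\le i}N(r_l)^+\Big)^+ .$$

The terms inside each bracket are independent. Using $y^+\le e^{\gamma y}/\gamma$, (8) and $\gamma\le1/2$, we obtain

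$$\mathbb E\big(V(t+)-W(t)\big)^+\le B+\frac2\gamma\sum_{i\ge2}e^{\,i-3(i-1)/\gamma}\le B+1. \tag{10}$$

*4) Waiting times:* Consider an online order that arrives in $(t,t+1]$. The function $s\mapsto s+W(s)$ is nondecreasing, so the order is ready by $t+1+W(t+1)$. It is earlier than this by at most $1$ plus the work that arrives after it in the same unit interval. This slack has mean at most $2$ per order.

By the coupling property, its rider waits at most

$$\big(W(t)-V(t+)\big)^++N(t+1)^- ,$$

and the meal waits at most the slack plus

$$\big(V(t+)-W(t)\big)^++N(t+1)^+ .$$

Both displayed quantities are independent of the arrivals in $(t,t+1]$. Hence (9) and (10) give $T_r\le3e^{-j}B$ and $T_o\le2B+3\le3B$.

If $j=\infty$, the noise is nonnegative. Then $V\ge W$ and $\theta\ge W$ on every input, so no rider waits. ∎

### E. Proof of Theorem 2

Let a private policy satisfy (4), where we may take $T>0$. Put $\eta=1-\rho$. Below, $o(1)$ denotes a quantity that tends to zero as $\rho\to1$, at a rate depending only on $\alpha$.

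Fix a finite $j'\le j$ and divide time into windows of a fixed length $D$. Call a window *typical* if its online orders have expected total order waiting at most $3\rho_1DT$ and expected total rider waiting at most $3\rho_1De^{-j'}T$. By (4), each condition fails on a set of windows of upper density at most $1/3$. There are therefore arbitrarily late typical windows.

*1) The main term:* Set

$$\ell=\eta^{-2+\alpha},\qquad h=\Big\lfloor\frac{\alpha L}{2\ln5}\Big\rfloor,\qquad n=5^h,\qquad D=n\ell\le\eta^{-2+\alpha/2},$$

$$j'=j\wedge10^{-6}h,\qquad \lambda'=\lambda\wedge10^{-6}h,\qquad k=\lfloor\lambda'/(4\varepsilon)\rfloor .$$

For $\rho$ close enough to one, we have $j'\ge1$, $\lambda'\ge4$ and $k\ge\lambda'/(8\varepsilon)$. Take $S$ and $T_0$ from Lemma 3 with parameters $j'$ and $\lambda'$. Suppose, for a contradiction, that $24T\le T_0$.

Choose a late typical window and divide it into $n$ cells of length $\ell$. Let $F$ be the event that every cell has at least $\rho_1\ell/2$ online orders and that the kitchen is busy throughout the window.

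We claim that $\mathbb P(F)=1-o(1)$. By Chebyshev's inequality, the first requirement fails with probability at most $4n/(\alpha\ell)=o(1)$. By (1), the workload at the start of a late window exceeds $\eta^{-1+\alpha/8}$ with probability $1-o(1)$. The net input over the window has mean at least $-\eta^{-1+\alpha/2}$ and variance at most $2\eta^{-2+\alpha/2}$. By Kolmogorov's maximal inequality, it exhausts that workload with probability $o(1)$. This proves the claim.

For an input $x$ and dispatch times $\tau$, define $z(x,\tau)\in\mathbb R^n$ as follows. Its coordinate for a cell is the average of $\tau_q-f_q(x)$ over the online orders in the cell, or zero if there are fewer than $\rho_1\ell/2$ of them. For random $x$ and $\tau=\mathcal M(x)$, typicality gives

$$\mathbb E\langle z^+\rangle\le6T,\qquad \mathbb E\langle z^-\rangle\le6e^{-j'}T .$$

By Markov's inequality, $z(x,\tau)$ satisfies the hypothesis of Lemma 3(b) with probability at least $1/2$. An independent uniform index $i$ is thus detectable for $z(x,\tau)$ with probability at least $1/4$.

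Obtain $x'$ by planting $k$ orders in cell $i$, and let $\tau'=\mathcal M(x')$. Since $k^2/\ell\le L^2\eta^\alpha=o(1)$, Lemma 1(a) shows that the laws of $(x',\tau',i)$ and $(x,\tau,i)$ differ by $o(1)$ in total variation. So $i$ is detectable for $z(x',\tau')$ with probability at least $1/4-o(1)$.

When $x\in F$, Lemma 1(b) shows that $z(x,\tau')$ equals $z(x',\tau')$ before $i$ and equals $z(x',\tau')+w$ after $i$. Therefore

$$\mathbb P\big(i\in S(z(x,\tau'))\big)\ge1/4-o(1). \tag{11}$$

On the other hand, $i$ is independent of $(x,\tau)$, so Lemma 3(a) gives $\mathbb P(i\in S(z(x,\tau)))\le e^{-\lambda'}$. Apply (2) for each fixed $(x,x',i)$ and take the average. This gives

$$\mathbb P\big(i\in S(z(x,\tau'))\big)\le e^{\lambda'/4}\cdot2e^{-\lambda'}\le2e^{-3}<0.1,$$

which contradicts (11). Hence, for some $c_1>0$ depending only on $\alpha$,

$$T>\frac{T_0}{24}\ge\frac{c_1L}{\varepsilon}\sqrt{(\lambda\wedge L)(j\wedge L)}. \tag{12}$$

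*2) The term $m/\varepsilon$:* If $m<L^2$, then $m\le L\sqrt{(\lambda\wedge L)(j\wedge L)}$, and (12) already proves the theorem. Otherwise fix any finite $m'\in[L^2,m]$ and set

$$k=\Big\lfloor\frac{\alpha m'}{20\varepsilon}\Big\rfloor,\qquad \ell=k/\varepsilon,\qquad p=1-e^{-\alpha}.$$

Suppose, for a contradiction, that $T\le pk/96$. Choose a late typical window $(t,t+1]$ with $j'=m'$. Obtain $x'$ by planting $k$ orders in $(t-\ell,t]$, and let $\tau=\mathcal M(x)$ and $\tau'=\mathcal M(x')$.

Let $E$ be the set of pairs of an input and dispatch times for which some online order arriving in the window has $f_q-\tau_q\ge k/8$. Typicality gives

$$\mathbb P((x,\tau)\in E)\le24Te^{-m'}/k\le e^{-m'} .$$

By Lemma 1(a) and the Cauchy–Schwarz inequality,

$$\mathbb P((x',\tau')\in E)\le e^{5k\varepsilon/(2\alpha)}\,e^{-m'/2}\le e^{-3m'/8}. \tag{13}$$

We next bound the probability that $(x',\tau)\in E$ from below, using three facts.

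- The window contains an online order with probability at least $p$.
- Some such order has $\tau_q>f_q(x)+k/8$ with probability at most $24T/k\le p/4$.
- For a late window, (1) bounds the expected idle time in $(t-\ell,t+1]$ by $2\eta(\ell+1)\le4\eta^\alpha k$. This idle time therefore exceeds $k/4$ with probability $o(1)$.

When the idle time is at most $k/4$, Lemma 1(b) gives $f_q(x')\ge f_q(x)+k/4$ for the orders in the window. Thus $\mathbb P((x',\tau)\in E)\ge p/2$. Together with (2) and (13), this yields

$$p/2\le e^{m'/40}\big(e^{-3m'/8}+e^{-m'}\big).$$

Since $m'\ge L^2$, this is false for $\rho$ close enough to one. Hence $T>pk/96\ge c_2m'/\varepsilon$, where $c_2>0$ depends only on $\alpha$.

If $m$ is finite, take $m'=m$ and combine this bound with (12) to get $T\ge c\Psi$. If $m=\infty$, then $m'$ can be arbitrarily large, so no finite $T$ satisfies (4). ∎
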